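# Optimal Debiasing in Linear Models and a Gauss–Markov Theorem for Arbitrary Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear regression with an arbitrary design and coefficients in an arbitrary symmetric convex set. We ask how small the variance of any estimator, linear or not, can be when its bias is bounded over that set and over all sub-Gaussian error laws. The answer is given by a Gauss–Markov problem for a single matrix $L$, in which $LX-I$ is bounded in a matrix norm that we identify. Every estimator with bias $b$ and standard deviation $s$ is matched by a convex M-estimator followed by one linear correction, which has bias $b'=O(b\log(2+s/b))$ and root mean squared error at most $s+b'$. Thus one-step debiasing is optimal among estimators of negligible bias, with leading constant 1 and in any dimension. We also determine the least attainable bias up to a logarithm, and derive explicit consequences for sparse and low-rank estimation.

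## 1 Introduction

The Gauss–Markov theorem identifies the best estimator in a linear model when no bias is allowed. In high dimensions that requirement is expensive, and with more features than observations it cannot be met. One would therefore like to know the best estimator at each level of bias.

Segert (2023) posed this question and solved a proxy for it. He restricted attention to linear estimators $LY$ and bounded a Schatten norm of the bias operator $LX-I$, since the actual bias depends on the unknown coefficients. This produces Nuclear, Ridge and Spectral regression. It leaves open which matrix norm should be used, and what is lost by assuming linearity. The loss can be large, since on sets of sparse vectors or low-rank matrices nonlinear estimators are far more accurate.

Here we treat the question without either restriction. The coefficients lie in a symmetric convex set, the estimator is arbitrary, and the constraint is on its actual bias. As in the classical theorem, the bias guarantee must not depend on knowing the error distribution. We show that the problem still reduces to Segert's optimization over $L$, once the Schatten norm is replaced by a norm that measures $LX-I$ on the signals that can be mistaken for noise.

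The resulting estimator is a pilot fit plus a linear function of its residuals, like the debiased Lasso. No other method of bias reduction, however high its order, gains more than a logarithmic factor in the bias. We then compute the trade-off in several settings, and examine what survives when the errors are known to be Gaussian. Related work and a discussion follow, and the proofs are in the appendix.

## 2 Theory

### 2.1 Setup and the Gauss–Markov theorem for arbitrary estimators

We observe
$$Y=X\beta+\epsilon,\qquad \beta\in K .$$
Here $X$ is any $N\times d$ matrix, and $K=-K\subset\mathbb R^d$ is compact and convex with nonempty interior. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $g$ for a standard Gaussian vector. Bias is measured in a norm $\|\cdot\|$ on $\mathbb R^d$.

For integrable random vectors, $Z\prec Z'$ means that $\mathbb E\phi(Z)\le\mathbb E\phi(Z')$ for every finite convex $\phi$. Fix $\sigma>0$, and call an error vector *admissible* if $\epsilon\prec\sigma g$. Its coordinates may be dependent. It has mean zero and covariance at most $\sigma^2I$, and it satisfies $\mathbb Ee^{\langle u,\epsilon\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. Conversely, this last inequality implies $\epsilon\prec C\sigma g$ for an absolute constant $C$ (van Handel, 2025). So the admissible errors are the sub-Gaussian ones, up to a constant in $\sigma$. Our proofs do not use this converse.

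An estimator is any Borel map $\delta:\mathbb R^N\to\mathbb R^d$. Its bias is
$$\operatorname{bias}(\delta)=\sup_{\beta\in K}\ \sup_{\epsilon\prec\sigma g}\ \|\mathbb E\,\delta(X\beta+\epsilon)-\beta\|,$$
which we take to be infinite if one of the expectations does not converge absolutely.

**Definition 1.** A random vector $v$ with values in $K$ is *hidden* if $Xv\prec\sigma g$. For a $d\times d$ matrix $B$, let
$$\|B\|_\sigma=\sup_{v\text{ hidden}}\big(\mathbb E\|Bv\|^2\big)^{1/2}.$$

This is a matrix norm that depends on $K$, $X$ and $\sigma$. If $\sigma\ge\sqrt{\pi/2}\,\max_K|X\beta|$, then every $\beta\in K$ with a random sign is hidden, so $\|B\|_\sigma=\max_K\|B\beta\|$. For the Euclidean norm and its unit ball, this is Segert's Spectral case.

Put $\Lambda(t)=1+\max(0,\log_2t)$. Our main result is the following.

**Theorem 2 (Gauss–Markov for arbitrary estimators).**

**(a)** *Let $L\in\mathbb R^{d\times N}$ and $b>2\|LX-I\|_\sigma$. There is an even convex function $\phi$ such that the corrected estimator*
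$$\delta_L=\hat\beta+L(Y-X\hat\beta),\qquad \hat\beta\in\operatorname*{argmin}_{\beta'\in K}\phi(Y-X\beta'), \tag{1}$$
*satisfies $\mathbb E\|\delta_L-\beta-L\epsilon\|^2\le b^2$ for all $\beta\in K$ and all admissible $\epsilon$. In particular, $\operatorname{bias}(\delta_L)\le b$.*

**(b)** *Let $\|\cdot\|$ be the Euclidean norm, let $\operatorname{bias}(\delta)\le b$ with $b>0$, and let $\beta_0\in\frac12K$. Suppose that $\delta(X\beta_0+\sigma g)$ has finite covariance $\Gamma$, and put $s^2=\operatorname{Tr}\Gamma$. Then there is a matrix $L$ with*
$$\sigma^2LL^T\preceq\Gamma,\qquad \|LX-I\|_\sigma\le4b\,\Lambda(s/b).$$

**(c)** *Let $\|\cdot\|$ be any norm, let $\operatorname{bias}(\delta)\le b$ with $b>0$, and let $\beta_0\in\frac12K$ and $\tau=\sigma/10$. Then $\delta(X\beta_0+\tau g)$ has finite covariance $\Gamma$, and there is a matrix $L$ with*
$$\tau^2LL^T\preceq\Gamma,\qquad \|LX-I\|_\sigma\le40\,b\log_2(4d).$$

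The covariance comparisons are in the semidefinite order. They hold at every point of $\frac12K$, and not only in the worst case. A change of coordinates extends (b) to any positive definite quadratic loss.

The matrix constructed in (b) does not depend on $b$. For an unbiased $\delta$, letting $b\to0$ gives $LX=I$, and hence the classical conclusion $\Gamma\succeq\sigma^2(X^TX)^{-1}$.

Applying (a) to the matrix from (b) gives the following.

**Corollary 2.1.** *In the setting of (b), put $b'=9b\,\Lambda(s/b)$. Some corrected estimator (1) has bias at most $b'$ and satisfies*
$$\sup_{\beta\in K}\ \sup_{\epsilon\prec\sigma g}\big(\mathbb E|\delta_L-\beta|^2\big)^{1/2}\le s+b'.$$

Consider any sequence of problems and estimators with $b/s\to0$. Then $b'/s\to0$ as well. The corrected estimator therefore also has negligible bias, and its worst-case error is at most $(1+o(1))s$. No condition on $N$, $d$, $X$ or $K$ is needed.

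Parts (a) and (c) determine how far bias can be reduced when variance is ignored.

**Corollary 2.2.** *For any norm, with $m=\min_L\|LX-I\|_\sigma$,*
$$\frac{m}{40\log_2(4d)}\le\inf_\delta\operatorname{bias}(\delta)\le2m .$$

### 2.2 Formulas for the trade-off

In this subsection and the next, $\|\cdot\|$ is the Euclidean norm. Define
$$V(C)=\min\{\sigma^2\operatorname{Tr}(LL^T):\ \|LX-I\|_\sigma\le C\}, \tag{2}$$
with $V(C)=\infty$ if no $L$ is feasible. This is Segert's problem with the new norm.

By Theorem 2(a), for every $b>2C$ with $V(C)<\infty$, some estimator has bias at most $b$ and root mean squared error at most $\sqrt{V(C)}+b$. By Theorem 2(b), every estimator with bias at most $b$ obeys
$$s^2\ge V\big(4b\,\Lambda(s/b)\big) \tag{3}$$
at every point of $\frac12K$.

#### 2.2.1 On the form of the optimal correction

Let $\mathcal C=\{\mathbb E\,vv^T: v\text{ hidden}\}$. The penalized form of (2) is always solved by a generalized Ridge matrix.

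**Proposition 3.** *For $\alpha>0$, the minimizer of $\|LX-I\|_\sigma^2+\alpha\|L\|_F^2$ is*
$$L=\Sigma X^T(X\Sigma X^T+\alpha I)^{-1},$$
*where $\Sigma$ maximizes $\operatorname{Tr}\big(\Sigma-\Sigma X^T(X\Sigma X^T+\alpha I)^{-1}X\Sigma\big)$ over $\mathcal C$.*

#### 2.2.2 Sets with many symmetries

Call $K$ *irreducible* if it is invariant under a compact group of orthogonal matrices with no nontrivial invariant subspace. Examples are $\ell_p$ balls, group-Lasso balls with equal groups, and Schatten balls of matrices.

**Proposition 4.** *Let $X=I$, let $K$ be irreducible, and put $r=\|I\|_\sigma$. Then $V(C)=\sigma^2d\,(1-C/r)_+^2$. Consequently, in the setting of Theorem 2(b),*
$$s\ge\sigma\sqrt d\left(1-\frac{4b\,\Lambda(\sigma\sqrt d/b)}{r}\right). \tag{4}$$

The choice $L=0$ in Theorem 2(a) attains any root mean squared error above $2r$, and $r$ can be far smaller than $\sigma\sqrt d$. So the trade-off is all or nothing. Once $b\,\Lambda(\sigma\sqrt d/b)=o(r)$, the variance is at least $1-o(1)$ times that of ordinary least squares.

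#### 2.2.3 The overparametrized case

When $N<d$, some bias cannot be removed at any variance.

**Proposition 5.** *Let $N<d$ and $1\le k\le d$. Suppose that $|Xu|\le\kappa|u|$ for all $k$-sparse $u$, and let $K$ be the $\ell_1$ ball of radius $k\sigma/(2\kappa)$. Then every estimator satisfies*
$$\operatorname{bias}(\delta)\ge\frac{\sigma\sqrt{k(1-N/d)}}{80\,\kappa\log_2(4d)} .$$

In the spherical Gaussian ensemble, with entries of variance $1/N$ and $k\log d\le cN$, one can take $\kappa=2$ with high probability. Constrained least squares then has error of order $\sigma\sqrt k$, up to logarithms (Raskutti et al., 2011). So if $d\ge2N$, no estimator has Euclidean bias much smaller than the whole error of the Lasso.

### 2.3 Errors known to be Gaussian

If bias is controlled only under Gaussian errors, Theorem 2(b) fails in general, as Section 3.1 shows. A version survives for signal distributions that satisfy a Poincaré inequality.

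**Theorem 6.** *Let $v$ be a centered random vector in $K$ such that*
$$\operatorname{Var}\psi(Xv)\le\sigma^2\,\mathbb E|\nabla\psi(Xv)|^2$$
*for all smooth $\psi$. Suppose that for $\epsilon=\sigma g$ and every $\beta\in K$, we have $|\mathbb E\delta-\beta|\le b$ and $\operatorname{Tr}\operatorname{Cov}\delta\le s^2$, where $b>0$. Then there is a matrix $L$ with*
$$\sigma\|L\|_F\le s,\qquad\big(\mathbb E|(LX-I)v|^2\big)^{1/2}\le16\,b\,\Lambda(s/b)^2 .$$

**Corollary 6.1.** *Let $\beta$ be an $n\times n$ matrix, with $n\ge3$ and $d=n^2$, and let $1\le k\le n$. Suppose that $|Xu|\le\kappa|u|$ for all matrices $u$ of rank at most $2k$. Let $K$ be the nuclear norm ball of radius $k\sigma\sqrt n/(5\kappa)$, and let $b,s$ be as in Theorem 6. If $N<n^2$, then*
$$b\,\Lambda(s/b)^2\ge\frac{\sigma\sqrt{kn(1-N/n^2)}}{80\,\kappa}.$$
*If $X=I$ and $\kappa=1$, then*
$$s\ge\sigma n\left(1-\frac{80\,b\,\Lambda(s/b)^2}{\sigma\sqrt{kn}}\right).$$

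Here $\sigma\sqrt{kn}$ is the usual error of rank-$k$ recovery (Candès and Plan, 2011). For low-rank matrices, both phenomena of Section 2.2 therefore persist under Gaussian errors, up to logarithms, whenever $s/b$ is polynomial in $n$.

## 3 Examples

### 3.1 The error law must be unknown

Take $X=I$, $\sigma=1$ and $d=n^2$. Split $\beta$ into $n$ blocks $\beta_j\in\mathbb R^n$, and let $K=\{\sum_j|\beta_j|\le\sqrt n\}$. This set is irreducible. The conditional expectation of $g$ given the direction of its first block $g_1$ is hidden, so $r\ge\mathbb E|g_1|\ge\sqrt n/2$.

Let $t=C\sqrt{n\log n}$, and consider the estimator with blocks
$$\delta_j=Y_j\,\mathbf 1\{|Y_j|^2>n+t\}.$$
Choose $C$ so that, for large $n$, a $\chi^2$ variable with $n$ or $n+2$ degrees of freedom and noncentrality at most $n$ is within $t/2$ of its mean with probability at least $1-n^{-10}$.

Under Gaussian errors,
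$$\mathbb E\delta_j=\beta_j\,\mathbb P\big(\chi^2_{n+2}(|\beta_j|^2)>n+t\big).$$
Blocks with $|\beta_j|^2>2t$ contribute $o(1)$ in total to the squared bias, and the others contribute at most $\sqrt{2tn}$. Blocks with $|\beta_j|^2\le t/2$ contribute $o(1)$ in total to the variance. There are $O(n^{1/4})$ other blocks, and each contributes at most $2n$.

Thus $b=O(n^{3/8}\log^{1/8}n)$ and $s=O(n^{5/8})$, uniformly on $K$. If this bias bound held for all admissible errors, (4) would force $s\ge(1-o(1))n$. Knowledge of the error law lets the estimator detect blocks that it cannot estimate accurately.

### 3.2 A logarithmic factor is needed for general norms

Take $X=I$ and measure bias in the maximum norm. Let $K$ be the $\ell_1$ ball of radius $R=\sigma\,\mathbb E\max_j|g_j|$. Conditioning $\sigma g$ on the index and sign of its largest coordinate in absolute value shows that $\pm Re_J$, with $J$ uniform, is hidden.

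Soft thresholding at level $\tau=\sigma/10$ has bias at most $\tau$. At $\beta_0=0$ with errors $\tau g$, its total variance is $\tau^2d\,\mathbb E(|g_1|-1)_+^2<\tau^2d/4$. But every $L$ with $\|L\|_F^2<d/4$ has
$$\|L-I\|_\sigma\ge R\Big(\frac1d\sum_j(L_{jj}-1)^2\Big)^{1/2}>R/2 .$$
So the factor in Theorem 2(c) must grow at least like $\sqrt{\log d}$.

## 4 Related Work

Several extensions of the Gauss–Markov theorem drop linearity but keep exact unbiasedness (Hansen, 2022). Portnoy (2022) and Pötscher and Preinerstorfer (2024) showed that unbiasedness under a rich enough class of error laws already forces linearity. With positive bias, our optimal estimators are nonlinear. Hero et al. (1996) and Eldar (2004) bound the variance of arbitrary estimators under a constraint on the *gradient* of the bias, which for linear estimators is Segert's bias operator. The difficulty in Theorem 2 is to derive such a constraint, in the right norm, from a bound on the bias itself.

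For a single linear functional with Gaussian errors, Low (1995) found the exact trade-off over convex sets, building on Donoho (1994). Affine estimators attain it; see Armstrong et al. (2020) for regression. The closest work on vector parameters is Derumigny and Schmidt-Hieber (2023). They develop general lower-bound inequalities and apply them to particular models, including smooth functions and sparse vectors. We know of no earlier matching upper and lower bounds for general constraint sets and designs.

Without a bias constraint, linear estimators are nearly minimax on special sets (Donoho et al., 1990; Juditsky and Nemirovski, 2018). On general convex sets, the rate in the Gaussian sequence model is given by local entropy (Neykov, 2022).

The form (1) comes from the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). The last of these papers chooses the correction by minimizing variance under an entrywise bound on the bias operator. Our contribution is the converse, that this form suffices for every $K$ and $X$, together with the norm that makes it so.

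Three ingredients of the proofs are borrowed. Lemma 7 is an entropic martingale coupling, of the kind used by Hua, Song and Tudose (2026) for Talagrand's convexity problem. Isolating the first Hermite component by Bernstein's inequality follows Pisier (1989, Chapter 2). Iterating a Poincaré inequality is standard in higher-order concentration (Adamczak and Wolff, 2015).

## 5 Discussion

Minimizing variance under a norm bound on $LX-I$ was introduced as a proxy for the problem of bounded bias. With the norm of Definition 1, it describes that problem for all estimators, up to a logarithm in the bias. When bias is negligible, nothing is lost to first order.

Several limits remain. We do not know whether the factor $\Lambda(s/b)$ is needed in the Euclidean case. When $s$ is much smaller than $b$, Corollary 2.1 controls the total error but need not reproduce the small variance. Our error class allows dependence and excludes heavy tails, so it neither contains nor is contained in the class of i.i.d. finite-variance errors. Finally, we make no claim that $\|\cdot\|_\sigma$ can be computed efficiently for a general set.

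## A Appendix

Throughout, $B=LX-I$, and $\gamma_\tau$ is the law of $\tau g$.

### A.1 Proof of Theorem 2(a)

For a probability law $\pi$ on $K$ and a convex Lipschitz function $\phi$, put
$$H(\pi,\phi)=\mathbb E_\pi\|Bv\|^2-\mathbb E_\pi\phi(Xv)+\mathbb E\phi(\sigma g).$$
Every finite convex function is an increasing limit of convex Lipschitz ones. Hence $\inf_\phi H(\pi,\phi)$ equals $\mathbb E_\pi\|Bv\|^2$ if $\pi$ is hidden, and $-\infty$ otherwise.

The function $H$ is affine in each argument and weakly continuous in $\pi$, which ranges over a compact convex set. The minimax theorem (Fan, 1953) gives
$$\|B\|_\sigma^2=\inf_\phi\Big\{\mathbb E\phi(\sigma g)+\max_{v\in K}\big(\|Bv\|^2-\phi(Xv)\big)\Big\}.$$
After adding a constant to a near minimizer, we obtain a convex $\phi$ with
$$\|Bv\|^2\le\phi(Xv)\ \text{ for all }v\in K,\qquad \mathbb E\phi(\sigma g)\le b^2/4 .$$
Both properties pass to the even part of $\phi$, so we may take $\phi$ even.

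Let $\hat\beta$ be a Borel choice of minimizer in (1). Then $v=(\hat\beta-\beta)/2$ lies in $K$, and $Xv=\frac12\epsilon-\frac12(Y-X\hat\beta)$. Therefore
$$\|Bv\|^2\le\phi(Xv)\le\tfrac12\phi(\epsilon)+\tfrac12\phi(Y-X\hat\beta)\le\phi(\epsilon).$$
Since $\delta_L-\beta-L\epsilon=-2Bv$ and $\mathbb E\phi(\epsilon)\le\mathbb E\phi(\sigma g)$, the claim follows. ∎

### A.2 Proof of Theorem 2(b)

The plan is to add admissible errors to a hidden signal so that the data become exactly Gaussian. The signal can then be rescaled without changing the law of the data. This makes the bias an analytic function of the scale, with linear coefficient $Bv$.

**Lemma 7.** *Let $x$ take the values $x_1,\dots,x_m\in\mathbb R^N$ with probabilities $p_i>0$. Suppose that $x\prec\tau'g$ for some $0<\tau'<\tau$. Then there is a random pair $(J,Z)$ with $Z\sim\gamma_\tau$ and $\mathbb P(J=i)=p_i$ such that, conditionally on $J=i$, we have $Z-x_i\prec\tau g$.*

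*Proof.* Let $Z\sim\gamma_\tau$. For affine functions $\ell_i(z)=\langle a_i,z\rangle+c_i$, define
$$\Psi(\ell)=\mathbb E\log\sum_ip_ie^{\ell_i(Z)}-\sum_ip_i\ell_i(x_i).$$
Since $x$ and $Z$ are centered, $\Psi$ is unchanged when the same affine function is added to every $\ell_i$. So it suffices to minimize it on the subspace $\sum_ip_i\ell_i=0$.

With $\phi=\max_i\ell_i$, we have
$$\Psi(\ell)\ge\log\min_ip_i+\Psi_0(\ell),\qquad\text{where }\ \Psi_0(\ell)=\mathbb E\phi(Z)-\sum_ip_i\ell_i(x_i).$$
We claim that $\Psi_0>0$ at every nonzero point of the subspace. If some $a_i\ne0$, the slopes are not all equal, so $\phi$ is not affine. Jensen's inequality is then strict, and
$$\mathbb E\phi(\tau g)>\mathbb E\phi(\tau'g)\ge\sum_ip_i\phi(x_i)\ge\sum_ip_i\ell_i(x_i).$$
If all $a_i=0$, then $\Psi_0=\max_ic_i>0$. Since $\Psi_0$ is continuous and positively homogeneous, $\Psi$ is coercive on the subspace. It therefore has a global minimizer.

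At that minimizer, put
$$q_i(z)=\frac{p_ie^{\ell_i(z)}}{\sum_jp_je^{\ell_j(z)}}.$$
Differentiating in $c_i$ and $a_i$ gives $\mathbb Eq_i(Z)=p_i$ and $\mathbb E[Zq_i(Z)]=p_ix_i$. Choose $J$ with $\mathbb P(J=i\mid Z)=q_i(Z)$. Given $J=i$, the vector $Z$ has mean $x_i$, and its density $q_i/p_i$ with respect to $\gamma_\tau$ is log-concave.

Hargé (2004) proved that any $W$ with a log-concave density with respect to $\gamma_\tau$ satisfies $W-\mathbb EW\prec\tau g$. This finishes the proof. ∎

Fix $\beta_0\in\frac12K$ and $0<\tau\le\sigma$, and put $F(z)=\delta(X\beta_0+z)-\beta_0$. If $F\in L^2(\gamma_\tau)$, write $F=\sum_{k\ge0}F_k$ for its decomposition by Hermite degree. Define $L$ by $F_1(z)=Lz$. By orthogonality,
$$\operatorname{Cov}F(\tau g)\succeq\tau^2LL^T. \tag{5}$$

**Lemma 8.** *Suppose that $\operatorname{bias}(\delta)\le b$ with $b>0$, that $F\in L^2(\gamma_\tau)$, and that $\mathbb E\|F_k(\tau g)\|^2\le S^2$ for all $k\ge2$. Then $\|B\|_\tau\le4b\,\Lambda(S/b)$.*

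*Proof.* Let $v$ be a random vector in $K$ with $Xv\prec\tau g$. Replace $v$ by $(1-\eta)\mathbb E[v\mid\mathcal P]$, where $\mathcal P$ is a finite partition of $K$ into sets of diameter at most $\eta$. This moves $v$ by $O(\eta)$, keeps it in $K$, and gives $Xv\prec(1-\eta)\tau g$. Since $\eta$ is arbitrary, it suffices to treat such $v$. Lemma 7 then lets us write $v=v_J$, with $(J,Z)$ as in that lemma and $x_i=Xv_i$.

Let $g'$ be a standard Gaussian vector independent of $(J,Z)$. For $|w|\le\frac12$, set
$$Z_w=wZ+\sqrt{1-w^2}\,\tau g'.$$
Given $J=i$,
$$X\beta_0+Z_w=X(\beta_0+wv_i)+\epsilon,\qquad \epsilon=w(Z-Xv_i)+\sqrt{1-w^2}\,\tau g'.$$
Here $\beta_0+wv_i\in K$ and $\epsilon\prec\tau g\prec\sigma g$. So the bias bound gives $\|G(w)\|\le b$ almost surely, where
$$G(w)=\mathbb E[F(Z_w)\mid J]-wv .$$

Mehler's formula gives $\mathbb E[F(Z_w)\mid J,Z]=\sum_kw^kF_k(Z)$. Put $u_k=\mathbb E[F_k(Z)\mid J]$. Since $u_1=LXv$,
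$$G(w)=u_0+w\,Bv+\sum_{k\ge2}w^ku_k .$$

We regard these as elements of the space of functions of $J$ with norm $(\mathbb E\|\cdot\|^2)^{1/2}$. By Jensen's inequality, $u_k$ has norm at most $S$ for $k\ge2$. So for $D\ge1$, the truncation of $G$ at degree $D$ has norm at most $b+2^{-D}S$ on $[-\frac12,\frac12]$.

Bernstein's inequality says that a real polynomial of degree at most $D$, bounded by $M$ on this interval, has derivative at most $2DM$ in absolute value at zero. Applying it after composing with a norming functional for $Bv$ gives
$$\big(\mathbb E\|Bv\|^2\big)^{1/2}\le2D\,(b+2^{-D}S).$$
Take $D=\max(1,\lceil\log_2(S/b)\rceil)$, which is at most $\Lambda(S/b)$. ∎

For the Euclidean norm and $\tau=\sigma$, orthogonality allows $S=s$. Theorem 2(b) follows from (5) and Lemma 8. ∎

### A.3 Proof of Theorem 2(c)

We show that a bias bound by itself controls the higher Hermite components.

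**Lemma 9.** *Let $W$ be centered, with a density $p$ with respect to $\gamma_\tau$ such that $\|p\|_{L^2(\gamma_\tau)}\le5/2$. Then $W\prec10\tau g$.*

*Proof.* By scaling, take $\tau=1$. We first show that every closed convex set $A$ satisfies
$$\mathbb P(g\notin A)^{1/2}\le2\,\mathbb P(2g\notin A). \tag{6}$$
Let $\eta=\mathbb P(g\notin A/2)$. The cases $\eta=0$ and $\eta\ge\frac12$ are trivial. Otherwise $\eta=Q(t)$ for some $t>0$, where $Q$ is the standard normal tail function.

By separation, $A/2$ contains the ball of radius $t$ about the origin. So $A=A/2+A/2$ contains the $t$-neighborhood of $A/2$. Gaussian isoperimetry and the log-concavity of $Q$ give
$$\mathbb P(g\notin A)\le Q(2t)\le Q(t)^2/Q(0)=2\eta^2,$$
which proves (6).

Now let $\phi$ be convex. Both $W$ and $g$ are centered, so we may subtract an affine function and assume $\phi\ge0=\phi(0)$. By Cauchy–Schwarz and (6),
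$$\mathbb E\phi(W)\le\frac52\int_0^\infty\mathbb P(\phi(g)>u)^{1/2}\,du\le5\,\mathbb E\phi(2g)\le\mathbb E\phi(10g).\qquad ∎$$

**Lemma 10.** *Let $h:\mathbb R^N\to\mathbb R$. Suppose that $h(\epsilon)$ is integrable and $|\mathbb Eh(\epsilon)|\le b$ for every admissible $\epsilon$. Put $\tau=\sigma/10$. Then $h\in L^2(\gamma_\tau)$, and its distance from the affine functions in that space is at most $2b$.*

*Proof.* Let $\rho$ be in the unit ball of $L^2(\gamma_\tau)$. Put $e(z)=|\rho(z)|+|\rho(-z)|$ and $c=2-\int e\,d\gamma_\tau\in[0,2]$.

The density $(e+c)/2$ is even, so it defines an admissible law by Lemma 9. Hence $h\rho$ is integrable. As $\rho$ is arbitrary, the uniform boundedness principle gives $h\in L^2(\gamma_\tau)$.

Suppose also that $\rho$ is orthogonal to the affine functions. Then $p_\pm=(e+c\pm\rho)/2$ are centered probability densities of $L^2$ norm at most $5/2$, so both define admissible laws. Their difference is $\rho$, and therefore $|\int h\rho\,d\gamma_\tau|\le2b$. Taking the supremum over $\rho$ proves the claim. ∎

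By Auerbach's lemma, there are functionals $a_1,\dots,a_d$ of dual norm one with $\|x\|\le\sum_j|\langle a_j,x\rangle|$ for all $x$. Apply Lemma 10 to each $\langle a_j,F\rangle$. This shows that $F\in L^2(\gamma_\tau)$ and that Lemma 8 applies with $S=2db$. Thus
$$\|B\|_\tau\le4b\log_2(4d).$$
Replacing a hidden $v$ by $v/10$ shows that $\|B\|_\sigma\le10\|B\|_\tau$. Together with (5), this proves Theorem 2(c). ∎

### A.4 Proofs of Propositions 3, 4 and 5

*Proposition 3.* The hidden laws form a convex and weakly compact set, so $\mathcal C$ is convex and compact. The function
$$\operatorname{Tr}(B\Sigma B^T)+\alpha\|L\|_F^2$$
is affine in $\Sigma\in\mathcal C$ and strongly convex in $L$, so it has a saddle point. Its maximum over $\Sigma$ is the stated objective. For fixed $\Sigma$, the unique minimizer is the stated matrix, and the minimum is the stated trace. ∎

*Proposition 4.* Let $v$ be hidden with $\mathbb E|v|^2=r^2$. Let $U$ be an independent Haar element of the symmetry group. Then $Uv$ is hidden. Its second moment matrix is symmetric and commutes with the group, so it equals $(r^2/d)I$. Hence $\|B\|_\sigma\ge r\|B\|_F/\sqrt d$.

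Every feasible $L$ in (2) therefore satisfies
$$\|L\|_F\ge\sqrt d-\|B\|_F\ge\sqrt d\,(1-C/r).$$
The matrix $(1-C/r)_+I$ is feasible and attains the resulting bound. Inequality (4) is trivial if $s>\sigma\sqrt d$, and otherwise follows from (3). ∎

*Proposition 5.* Put $h=\sigma/(2\kappa)$. Let $v$ have independent entries $\pm h$ on a uniformly random set $T$ of $k$ coordinates, and zeros elsewhere. A vector of independent signs is a conditional expectation of $\sqrt{\pi/2}\,g$. So, given $T$,
$$Xv\prec h\sqrt{\pi/2}\,X_Tg\prec\sigma g.$$
Thus $v$ is hidden, and $\mathbb Evv^T=(kh^2/d)I$.

Since $B=-I$ on $\ker X$, we have $\|B\|_F^2\ge d-N$. Therefore $\|B\|_\sigma\ge h\sqrt{k(1-N/d)}$ for every $L$. Now apply Corollary 2.2. ∎

### A.5 Proof of Theorem 6

We can no longer vary the error law. Instead we superpose independent copies of $v$ at different scales.

Let $f(\mu)=\mathbb E\delta(\mu+\sigma g)$. This function is smooth, and the Hermite expansion of $\delta$ gives
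$$\sum_{k\ge1}\frac{\sigma^{2k}}{k!}\|\nabla^kf(\mu)\|_F^2\le s^2\qquad(\mu\in XK). \tag{7}$$

Put $D=\max(1,\lceil2\log_2(s/b)\rceil)$, which is at most $2\Lambda(s/b)$. For $j=1,\dots,2D$, let
$$\theta_j=\frac{(2j-1)\pi}{2D},\qquad w_j=\frac{\sin\theta_j}{2D}.$$
With $v_j$ independent copies of $v$, set $\beta=\sum_jw_jv_j\in K$ and $\mu=X\beta$. Define $L=\mathbb E\nabla f(\mu)$. By (7) and Jensen's inequality, $\sigma\|L\|_F\le s$.

**Polynomial approximation.** By tensorization, $\mu$ satisfies a Poincaré inequality with constant $\sigma^2\sum_jw_j^2\le\sigma^2/(2D)$. Let $p$ be the polynomial map of degree at most $D$ with
$$\mathbb E\nabla^kp(\mu)=\mathbb E\nabla^kf(\mu)\qquad(0\le k\le D).$$
It exists because these equations are triangular in its coefficients.

Applying the Poincaré inequality $D+1$ times, and then (7), gives
$$\mathbb E|f(\mu)-p(\mu)|^2\le\frac{(D+1)!}{(2D)^{D+1}}\,s^2\le2^{-D}s^2\le b^2 .$$
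The bias bound now yields
$$\mathbb E|p(\mu)-\beta|^2\le4b^2. \tag{8}$$

**Conditioning on one copy.** Let $M(\xi)=\mathbb Ee^{\langle\xi,Xv\rangle}$, viewed as a formal power series. On polynomials, the operator $M(w\nabla)$ averages over translations by $wXv$. It is invertible, and $M(w\nabla)^{-1}=1+O(w^2)$ because $v$ is centered. Put
$$\bar p(z)=\mathbb Ep(z+\mu),\qquad q(w,z)=\big[M(w\nabla)^{-1}\bar p\big](wz).$$

The coefficient of $w^k$ in $M(w\nabla)^{-1}$ lowers degrees by $k$. So $q$ is a polynomial of degree at most $D$ in $w$, and $\partial_wq(0,z)=\nabla\bar p(0)z=Lz$. Also $\bar p=\prod_jM(w_j\nabla)p$, which gives
$$\mathbb E[p(\mu)\mid v_j]=q(w_j,Xv_j).$$

Consider the $L^2$-valued polynomial $P(w)=q(w,Xv)-wv$. It satisfies $P'(0)=Bv$. Conditioning on $v_j$ in (8) gives $\|P(w_j)\|_{L^2}\le2b$ for every $j$.

**Interpolation.** M. Riesz's formula (Zygmund, 1959, Chapter X) provides numbers $\lambda_j$ with $\sum_j|\lambda_j|=D$ such that
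$$T'(0)=\sum_{j=1}^{2D}\lambda_jT(\theta_j)$$
for every trigonometric polynomial $T$ of degree at most $D$. Applied to $T(\theta)=P(\sin\theta/(2D))$, it gives
$$\|Bv\|_{L^2}\le2D\cdot D\cdot2b\le16\,b\,\Lambda(s/b)^2.\qquad ∎$$

### A.6 Proof of Corollary 6.1

Let $U,W$ be independent Haar matrices in $SO(n)$, and let $\Pi$ be a coordinate projection of rank $k$. Put $h=\sigma\sqrt n/(5\kappa)$ and $v=hU\Pi W^T\in K$. As a vector in $\mathbb R^{n^2}$, $v$ is centered with covariance $(kh^2/n^2)I$.

In the Frobenius metric, $SO(n)$ has Ricci curvature $(n-2)/4$. Its Poincaré constant is therefore at most $4/(n-2)\le12/n$ (Meckes, 2019, Chapter 5). Differences of values of $v$ have rank at most $2k$, so the map $(U,W)\mapsto Xv$ is $\sqrt2\,\kappa h$-Lipschitz. Hence $Xv$ has Poincaré constant at most $24\kappa^2h^2/n\le\sigma^2$.

Theorem 6 now gives a matrix $L$ with $\sigma\|L\|_F\le s$ and
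$$\sigma\sqrt{kn}\ \frac{\|B\|_F}{n}\le80\,\kappa\,b\,\Lambda(s/b)^2 .$$
The first claim follows from $\|B\|_F^2\ge n^2-N$. The second follows from $\|L\|_F\ge n-\|B\|_F$ when $X=I$. ∎
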